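\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\title{Nearly ETH-Tight Bounds for Total Weighted Completion Time on Many Parallel Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
We consider $P||\sum w_jC_j$, in which $n$ jobs are scheduled on an arbitrary number of identical machines to minimize their total weighted completion time. Let $K=p_{\max}\cdot w_{\max}$ be the product of the largest processing time and the largest weight. An instance can have $\Theta(K)$ distinct ratios $w_j/p_j$, and we ask whether they can all contribute to its hardness at once. We show that they essentially can: under the Exponential Time Hypothesis (ETH), the problem has no $2^{o(K/\log K)}\cdot n^{O(1)}$ time algorithm, even when $p_{\max}=\Theta(w_{\max})$. In this range, the best earlier lower bound known to us has exponent roughly $\sqrt K$. A short algorithm running in $2^{O(K\log K)}+O(n)$ time confirms that our bound is optimal up to logarithmic factors in the exponent. The main tool is an exact identity that links $\Theta(K)$ small instances along a Farey sequence. For two machines, it also rules out $\widetilde O(n+\max\{p_{\max},w_{\max}\}^{2-\varepsilon})$ time for every $\varepsilon>0$, under the Strong ETH.
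\end{abstract}

\section{Introduction}

A plant may process a very large number of orders while describing each of them quite coarsely. Durations are recorded in whole shifts, and holding costs are taken from a short list of rates. The scheduling instances that arise have many jobs and possibly many machines, but all their processing times and weights are small integers. It is therefore useful to know how the difficulty of scheduling grows with the size of these integers.

We study this for the $P||\sum w_jC_j$ problem. Its input is a number $m$ of identical machines and a list $J$ of $n$ jobs, where job $j$ has a positive integer \emph{processing time} $p_j$ and a positive integer \emph{weight} $w_j$. A schedule assigns each job to a machine and orders the jobs of each machine. The \emph{completion time} $C_j$ is $p_j$ plus the processing times of the jobs preceding $j$ on its machine, and the goal is to minimize $\sum_j w_jC_j$. When $m$ is fixed, the problem is written $Pm||\sum w_jC_j$. With $p_{\max}=\max_jp_j$ and $w_{\max}=\max_jw_j$, we put
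$$
K=p_{\max}\cdot w_{\max},\qquad U=\max\{p_{\max},w_{\max}\},\qquad q=\min\{p_{\max},w_{\max}\}.
$$

Hermelin, Koana, and Shabtay~\cite{HKS} solve $Pm||\sum w_jC_j$ in $\widetilde O(P^{m-1}+w_{\max}^{m+1}p_{\max}^{4m+1})$ time, where $P=\sum_jp_j$ and $\widetilde O$ hides logarithmic factors. They group the jobs by their \emph{efficiency} $e_j=w_j/p_j$. Let $e_{(1)}>\cdots>e_{(k)}$ be the distinct efficiencies, and let $e_{(k+1)}=0$. They show that the task is to find a schedule $\sigma$ minimizing
$$
g(\sigma)=\sum_{i=1}^k\big(e_{(i)}-e_{(i+1)}\big)\sum_{\ell=1}^m\Delta_{i,\ell}^2,
$$
where $\Delta_{i,\ell}$ is the deviation from average of the load that jobs of efficiency at least $e_{(i)}$ place on machine~$\ell$. Their analysis then uses two facts about fractions: $k\le K$, and consecutive efficiencies differ by at least $1/p_{\max}^2$.

These two facts suggest that the bound $k\le K$ may be too pessimistic. If $p_{\max}=w_{\max}=U$ and $k=\Theta(U^2)$, most coefficients in $g$ are of order $1/U^2$. At such an efficiency, a deviation as large as an entire job costs only $O(1)$, so the objective hardly sees the individual loads. One might expect far fewer than $K$ efficiencies to matter. This leads to our question: \emph{can all $\Theta(K)$ efficiencies contribute to the hardness of a single instance?}

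\subsection{Our results}

When $m$ is part of the input, a setting proposed for further study in~\cite{HKS}, the answer under ETH is yes, up to a logarithmic factor. This holds for every polynomial relation between $p_{\max}$ and $w_{\max}$.

\begin{theorem}\label{thm:main}
Assume ETH. For every $c\ge1$ and every rational $\alpha\in[0,1]$, there are $\eta,C>0$ such that no algorithm solves all $P||\sum w_jC_j$ instances with $p_{\max}\le CK^{\alpha}$ and $w_{\max}\le CK^{1-\alpha}$ in $O(2^{\eta K/\log K}\cdot n^c)$ time.
\end{theorem}

\noindent Taking $\alpha=1/2$ rules out $2^{o(U^2/\log U)}\cdot n^{O(1)}$ time. Thus, the $U^{O(U^2)}\cdot n^{O(1)}$ bound of Knop and Kouteck\'y~\cite{KK} is optimal under ETH up to logarithmic factors in the exponent. Our hard instances have $2^{\Theta(K/\log K)}$ jobs and machines. The jobs are listed one by one, so the theorem does not rely on a succinct encoding.

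The proof rests on a structure theorem for $g$. It packs many small instances into one, while increasing $K$ only in proportion to their number. The small instances keep their own objectives. Their only interaction ties the processing time that a machine receives in one instance to the weight that it receives in the next.

\begin{theorem}\label{thm:structure}
For all positive integers $A,B$ there is an integer $T$ with $AB/3<T\le AB+1$ such that the following holds. Let $I_1,\ldots,I_T$ be instances on $m$ machines with processing times and weights at most $V$. Their jobs can be mapped bijectively to the jobs of an instance with $p_{\max}\le2VA$ and $w_{\max}\le2VB$, in which every assignment $\sigma$ of jobs to machines satisfies
$$
g(\sigma)\ \ge\ g(\sigma_1)+\cdots+g(\sigma_T).
$$
Here $\sigma_i$ is the induced assignment for $I_i$. Equality holds if and only if, for each $1\le i<T$, the sum $P_{i,\ell}+W_{i+1,\ell}$ is the same for all machines $\ell$, where $P_{i,\ell}$ and $W_{i,\ell}$ are the total processing time and total weight of machine $\ell$ in $\sigma_i$.
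\end{theorem}

For completeness we also prove a nearly matching upper bound. The \emph{type} of job $j$ is the vector $v_j=(p_j,w_j)$, so there are at most $K$ types.

\begin{theorem}\label{thm:algorithm}
$P||\sum w_jC_j$ with $d$ job types can be solved in $(2q)^{O(d)}+O(n+K)$ time, and hence in $(2q)^{O(K)}+O(n)$ time.
\end{theorem}

Finally, Theorem~\ref{thm:structure} has a consequence for two machines, where the dependence on $U$ is polynomial.

\begin{theorem}\label{thm:two}
Assume the Strong ETH (SETH). For no $\varepsilon>0$ can $P2||\sum w_jC_j$ be solved in $\widetilde O(n+U^{2-\varepsilon})$ time.
\end{theorem}

\subsection{Related work}

For fixed $m$, the classical algorithm of Lawler and Moore~\cite{LM} takes $O(P^{m-1}n)$ time. Its exponent is optimal under SETH, as shown by Jansen and Kahler~\cite{JK} for $m=2$ and by Bringmann, D\"urr, and W\k{e}grzycki~\cite{BDW} in general. Following~\cite{HKS}, Bringmann, Hermelin, Koana, and Shabtay~\cite{BHKS} obtained $O(q^{2m-2}n)$ time by extending a swapping argument of Klein, Polak, and Rohwedder~\cite{KPR}.

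For arbitrary $m$, Knop and Kouteck\'y~\cite{KK} proved fixed-parameter tractability in $U$ by $n$-fold integer programming. Later work along these lines~\cite{MIMO,KZ} reached a parameter dependence of $p_{\max}^{O(d^2)}$ for $d$ job types. A preprint of Fischer, Golak, and Mnich~\cite{FGM} states a bound of $p_{\max}^{O(d)}\,m\log m\log^2n$, even for uniform machines. We therefore claim no novelty for the exponent in Theorem~\ref{thm:algorithm}. Our proof is independent of these integer programming results. It combines the load bound of~\cite{BHKS} with the halving method of Jansen and Rohwedder~\cite{JR}.

The strongest earlier lower bound in terms of $U$ that we know comes from makespan minimization. Chen, Jansen, and Zhang~\cite{CJZ} showed that under ETH, $P||C_{\max}$ with $p_{\max}=O(n)$ has no $2^{O(n^{1-\varepsilon})}$ time algorithm. Padding with unit jobs and setting $w_j=p_j$ rules out $2^{O(U^{1-\varepsilon})}\cdot n^{O(1)}$ time for our problem. Such instances have at most $U$ job types, so by Theorem~\ref{thm:algorithm} they cannot give an exponent beyond $O(U\log U)$.

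Some ingredients of our reduction have familiar counterparts. Repeated doubling is a standard way to build large numbers in lower bounds for integer programs with small coefficients, see \emph{e.g.}~\cite{KPW}. Checking the consistency of guesses by sorting appears in work of Gurevich and Shelah~\cite{GS}. Our two colors of machines play a role similar to the two commodities in Itai's encoding of linear equations by flows~\cite{Itai}. Lemma~\ref{lem:pair} is closely related to Noether's formula for the intersection multiplicity of plane curves under blow-ups, although we need only a direct calculation.

\section{Preliminaries}

By Smith's rule~\cite{Smith}, it is optimal to order the jobs of each machine by non-increasing efficiency. We always use this order, and identify a schedule with a partition $\sigma=(S_1,\ldots,S_m)$ of $J$. Its total weighted completion time is denoted by $f(\sigma)$. We write $[\mathcal E]$ for the indicator of a condition $\mathcal E$, and assume that arithmetic on $O(\log(nK))$-bit integers takes constant time.

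For non-negative vectors $v=(p,w)$ and $v'=(p',w')$, let
$$
v\wedge v'=\min\{pw',\,p'w\}.
$$
This equals $pw'$ when $v$ is at least as efficient as $v'$, and it is the extra cost incurred when jobs of these types share a machine. For $x\in\mathbb R^J$, define
\begin{equation}\label{eq:phi}
\Phi(x)=\sum_{j,j'\in J}x_jx_{j'}\,(v_j\wedge v_{j'})
=\sum_{i=1}^k\big(e_{(i)}-e_{(i+1)}\big)\Big(\sum_{j:\,e_j\ge e_{(i)}}x_jp_j\Big)^2 .
\end{equation}
The first sum ranges over ordered pairs, including $j=j'$. The two expressions agree because $v_j\wedge v_{j'}=p_jp_{j'}\min\{e_j,e_{j'}\}$. For $S\subseteq J$ with indicator vector $\mathbf 1_S$, we write $\Phi(S)=\Phi(\mathbf 1_S)$.

\begin{lemma}[\cite{GW,HKS}]\label{lem:fg}
Every schedule $\sigma=(S_1,\ldots,S_m)$ satisfies
$$
2f(\sigma)=\sum_{\ell}\Phi(S_\ell)+\sum_jw_jp_j
\quad\text{and}\quad
g(\sigma)=\sum_\ell\Phi\big(\mathbf 1_{S_\ell}-\tfrac1m\mathbf 1_J\big)=\sum_\ell\Phi(S_\ell)-\tfrac1m\Phi(J).
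$$
\end{lemma}

\begin{proof}
A machine pays $w_jp_j$ for each of its jobs and $v_j\wedge v_{j'}$ for each unordered pair of distinct jobs. This gives the first identity. The second is~\eqref{eq:phi}. The third follows by expanding the quadratic form and using $\sum_\ell\mathbf 1_{S_\ell}=\mathbf 1_J$. \qed
\end{proof}

Thus $f$, $g$, and $\sum_\ell\Phi(S_\ell)$ have the same minimizers, and the minimum of one determines the minima of the others. All three are unchanged if $p_j$ and $w_j$ are exchanged in every job. This is the duality of Hall and Chudak, see~\cite{GW,BHKS}.

\section{Structure of Concatenated Instances}

This section proves Theorem~\ref{thm:structure}. We cut the positive quadrant into $T$ thin cones and place one instance in each. Every cone is spanned by a basis of $\mathbb Z^2$, so its integer points form an exact copy of those of the whole quadrant.

\subsection{Farey chains}

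Let $u_0=(0,1),u_1,\ldots,u_T=(1,0)$ be the vectors in $\{0,\ldots,A\}\times\{0,\ldots,B\}$ with coprime coordinates, in order of decreasing slope. Write $u_i=(a_i,b_i)$. The following is the classical property of Farey sequences.

\begin{lemma}\label{lem:farey}
We have $AB/3<T\le AB+1$, and $a_ib_{i-1}-a_{i-1}b_i=1$ for all $1\le i\le T$.
\end{lemma}

\begin{proof}
The number of coprime pairs in $\{1,\ldots,A\}\times\{1,\ldots,B\}$ is $T-1$. At most $\sum_{t\ge2}AB/t^2<2AB/3$ pairs are not coprime, which gives the bounds on $T$.

A non-zero integer point of the triangle with vertices $0,u_{i-1},u_i$ lies in $[0,A]\times[0,B]$, so it is a positive integer multiple of some $u_t$. Its slope forces $t\in\{i-1,i\}$, and so the point is a vertex. By Pick's theorem the triangle has area $1/2$, which is the stated equation. \qed
\end{proof}

\begin{definition}
The \emph{concatenation} of $I_1,\ldots,I_T$ contains, for each job of type $v=(p,w)$ in $I_i$, one job of type
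$$
\hat v=w\cdot u_{i-1}+p\cdot u_i .
$$
\end{definition}

We call $I_1,\ldots,I_T$ the \emph{blocks}. The coordinates of $\hat v$ are positive integers, bounded by $2VA$ and $2VB$ respectively. Since $(A,1)$ and $(1,B)$ occur among the $u_i$, the concatenation has $p_{\max}\ge A$ and $w_{\max}\ge B$ if no block is empty.

\subsection{The cost of a pair of jobs}

The next lemma says that $\hat v$ behaves like $w$ jobs of type $u_{i-1}$ together with $p$ jobs of type $u_i$, up to one correction term. That term is exactly the cost in the original block.

\begin{lemma}\label{lem:pair}
Let $v=(p,w)$ be a type in $I_i$, and let $v'=(p',w')$ be a type in $I_{i'}$. Then
\begin{align*}
\hat v\wedge\hat v'={}&ww'\,(u_{i-1}\wedge u_{i'-1})+wp'\,(u_{i-1}\wedge u_{i'})\\
&+pw'\,(u_i\wedge u_{i'-1})+pp'\,(u_i\wedge u_{i'})+[i=i']\,(v\wedge v').
\end{align*}
\end{lemma}

\begin{proof}
Both sides are symmetric in the two jobs. We may therefore assume that $i<i'$, or that $i=i'$ and $w/p\ge w'/p'$. In both cases $\hat v$ is at least as efficient as $\hat v'$, so
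$$
\hat v\wedge\hat v'=(wa_{i-1}+pa_i)(w'b_{i'-1}+p'b_{i'}).
$$
Expand this product, and note that $a_sb_t=u_s\wedge u_t$ whenever $s\le t$. A term with $s>t$ occurs only if $i=i'$, and it is then $pw'\cdot a_ib_{i-1}$. By Lemma~\ref{lem:farey}, we have $a_ib_{i-1}=(u_i\wedge u_{i-1})+1$. The surplus is $pw'=v\wedge v'$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:structure}}

Let $x$ be a real vector indexed by all jobs, and let $x^i$ be its restriction to $I_i$. Write $\Phi_i$ for the form~\eqref{eq:phi} of $I_i$, and $\Phi$ for that of the concatenation. Using the original processing times and weights of the blocks, set
$$
y_i=\sum_{j\in I_i}x_jp_j+\sum_{j\in I_{i+1}}x_jw_j\qquad(1\le i<T).
$$
Multiply the identity of Lemma~\ref{lem:pair} by $x_jx_{j'}$ and sum over all ordered pairs of jobs. Since $u_0\wedge u_t=u_T\wedge u_t=0$ for every $t$, we obtain
\begin{equation}\label{eq:concat}
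\Phi(x)=\sum_{i=1}^T\Phi_i(x^i)+Q(y),\qquad\text{where}\quad Q(y)=\sum_{s,t=1}^{T-1}y_sy_t\,(u_s\wedge u_t).
\end{equation}
Now $Q$ is the form~\eqref{eq:phi} for jobs of types $u_1,\ldots,u_{T-1}$, whose efficiencies are positive and distinct. It is therefore a combination, with positive coefficients, of the squares $(a_1y_1+\cdots+a_ty_t)^2$ for $1\le t<T$. Hence $Q(y)\ge0$, with equality only for $y=0$.

Apply~\eqref{eq:concat} to $x=\mathbf 1_{S_\ell}-\frac1m\mathbf 1_J$ for each machine $\ell$. For this vector, $y_i$ is $P_{i,\ell}+W_{i+1,\ell}$ minus its average over the machines. Summing over $\ell$ and using Lemma~\ref{lem:fg} gives both the inequality and the condition for equality. \qed

\section{The Lower Bound}

To prove Theorem~\ref{thm:main}, we first turn a formula into a short program with a constant number of registers. Each instruction then becomes a block whose processing times and weights are bounded by a constant. The value of a register is represented by a number of machines, and Theorem~\ref{thm:structure} carries it from one block to the next.

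\subsection{Register programs}

An \emph{$(r,N)$-program} has $r$ registers, each holding an integer in $\{0,\ldots,N\}$. It is a sequence of instructions of two kinds:
\begin{itemize}
\item \textsf{guess} $x$, which overwrites register $x$ with an arbitrary value in $\{0,\ldots,N\}$;
\item \textsf{test} $\sum_xc_xx=\beta$, where the sum is over the registers, $c_x\in\{-1,0,1\}$, and $\beta\in\mathbb Z$.
\end{itemize}
The program is \emph{feasible} if the initial values and the guesses can be chosen so that all tests succeed.

\begin{lemma}\label{lem:sat}
Fix an integer $s\ge1$. Given a 3-CNF formula with $L\ge2$ literal occurrences, one can construct in polynomial time an $(r,N)$-program with $r=O(s)$, $N=2^{\lceil L/s\rceil}$, and $\Theta(L\log L)$ instructions, which is feasible if and only if the formula is satisfiable.
\end{lemma}

\begin{proof}
A guess followed by a test can clear a register or copy one register to another. To guess a bit $y$, we guess $y$ and $y'$ and test $y+y'=1$. To \emph{append} $y$ to a register $x$, that is, to replace $x$ by $2x+y$, we copy $x$ to $x'$ and $x''$, guess $x$, and test $x-x'-x''-y=0$. Each operation takes $O(1)$ instructions, and they all share $O(1)$ auxiliary registers.

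Give the variables distinct names of $D=\lceil\log_2L\rceil$ bits. Let $\mathcal O_0$ list the occurrences clause by clause. In \emph{round} $t=1,\ldots,D$, split $\mathcal O_{t-1}$ into two subsequences according to the $t$th least significant bit of the variable's name. Let $\mathcal O_t$ be the subsequence for bit $0$ followed by the one for bit $1$. This is radix sort, so the occurrences of each variable are consecutive in $\mathcal O_D$. Cut the two subsequences of round $t$ into at most $s+2$ \emph{segments} in total, each of length at most $\lceil L/s\rceil$. The elements of a segment have the same relative order in $\mathcal O_{t-1}$ and $\mathcal O_t$. All these lists are computed by the reduction.

The program makes passes $t=0,\ldots,D$. Pass $t$ goes through the occurrences in the order $\mathcal O_t$ and guesses a bit for each, meant to be the value of its variable. Every segment of round $t$ has two registers, which are cleared before use. The bits guessed for its elements in pass $t-1$ are appended to the first register, and those guessed in pass $t$ are appended to the second. Both values stay below $N$. After pass $t$ we test that the two registers of each segment of round $t$ are equal. These tests succeed exactly when passes $t-1$ and $t$ guessed the same bit for every occurrence. Rounds of equal parity can share their registers, so $4(s+2)$ registers suffice for all segments.

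In pass $0$ we also keep the bits of the current clause. We guess a slack register and test that the sum of the clause's literals minus the slack is $1$, writing a negated literal as $1-y$. In pass $D$ we also keep the previous bit, and test that it equals the current bit whenever both belong to the same variable. The program is thus feasible exactly when the formula has a satisfying assignment. Each pass has $\Theta(L)$ instructions. \qed
\end{proof}

\subsection{A block with four groups of jobs}

We next design a block with many optimal schedules. It is specified by a positive integer $R$, two functions $\mathrm{in},\mathrm{out}\colon\{1,\ldots,R\}\to\{-17R,\ldots,17R\}$, and three multisets of size $m$:
\begin{itemize}
\item \emph{labels}, with values in $\{1,\ldots,R\}$;
\item \emph{tags}, with values in $\{-9,\ldots,9\}$;
\item \emph{probes}, with values in $\{0,1,2,3\}$.
\end{itemize}
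A \emph{distribution} gives each machine $\ell$ a label $\lambda_\ell$, a tag $t_\ell$, and a probe $z_\ell$, using every element of each multiset once.

\begin{lemma}\label{lem:block}
There are an integer $H=O(R)$, depending only on $R$, and an instance with $4m$ jobs whose processing times and weights are at most $5H$, with the following property. A list $(P_\ell,W_\ell)_{\ell=1}^m$ gives the total processing times and total weights of the machines in some optimal schedule if and only if, for some distribution,
$$
P_\ell=4H+\mathrm{out}(\lambda_\ell)+t_\ell-z_\ell
\quad\text{and}\quad
W_\ell=10H+\mathrm{in}(\lambda_\ell)+t_\ell
\qquad\text{for all }\ell.
$$
The instance and an optimal schedule can be computed in time polynomial in $m+R$.
\end{lemma}

\begin{proof}
Let $E=36R$ and $H=1000E$. There are four groups of $m$ jobs. A job of group $h$ with \emph{offset} $(\pi,\omega)$ has processing time $H+\pi$ and weight $(5-h)H+\omega$. The offsets are as follows.
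$$
\begin{array}{c|l|c|c}
\text{group }&\text{ one job for each }&\pi&\omega\\\hline
1&\text{ label }\lambda&19\lambda&\ \mathrm{in}(\lambda)+19\lambda\ \\
2&\text{ tag }t&t&t\\
3&\text{ label }\lambda&\ \mathrm{out}(\lambda)-19\lambda\ &-19\lambda\\
4&\text{ probe }z&-z&0
\end{array}
$$
All offsets are at most $E$ in absolute value. As $H>9E$, every job of group $h$ is more efficient than every job of group $h+1$.

Give a job $j$ of group $h$ with offset $(\pi,\omega)$ the \emph{price}
$$
\theta_j=\pi\omega+(2h-1)H\omega+(5-h)^2H\pi-[h\in\{1,3\}]\,(19\lambda)^2,
$$
where $\lambda$ is its label if it has one. Then $|\theta_j|\le17HE+2E^2\le18HE$. For a set $S$ of jobs, let $n_h$ be the number of its jobs in groups $1,\ldots,h$, and define
$$
\rho(S)=\Phi(S)-\sum_{j\in S}\theta_j-H^2\sum_{h=1}^4(2hn_h-h^2).
$$
When summed over the machines, the subtracted terms do not depend on the schedule. The optimal schedules are therefore those minimizing $\sum_\ell\rho(S_\ell)$. We claim that $\rho(S)\ge0$, with equality exactly when $S$ has one job from each group and its two labels agree.

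Suppose first that $S$ does not have exactly one job from each group. Then $F=\sum_h(n_h-h)^2\ge1$ and $|S|=n_4\le4+\sqrt F\le5\sqrt F$. Jobs $j,j'$ of groups $h,h'$ satisfy $v_j\wedge v_{j'}\ge\min\{5-h,5-h'\}H^2-5HE$. Summing over ordered pairs gives $\Phi(S)\ge H^2\sum_hn_h^2-5HE|S|^2$. Hence
$$
\rho(S)\ge H^2F-23HE|S|^2\ge HF(H-575E)>0 .
$$

Suppose now that $S$ has one job from each group $h$, with offset $(\pi_h,\omega_h)$. The four jobs are processed in the order of their groups, and expanding~\eqref{eq:phi} gives
$$
\Phi(S)=30H^2+\sum_h\big(\pi_h\omega_h+(2h-1)H\omega_h+(5-h)^2H\pi_h\big)+2\sum_{h<h'}\pi_h\omega_{h'} .
$$
Let $\lambda,\lambda'$ be the labels in groups $1$ and $3$, and let $t$ be the tag. Then $\sum_{h<h'}\pi_h\omega_{h'}=19t(\lambda-\lambda')-361\lambda\lambda'$. Since $n_h=h$ and $\sum_hh^2=30$, we get
$$
\rho(S)=361(\lambda-\lambda')^2+38t(\lambda-\lambda').
$$
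This is zero if $\lambda=\lambda'$. Otherwise it is positive, because $38|t|\le342$. The claim follows.

Every distribution gives a schedule with $\rho(S_\ell)=0$ for all $\ell$, and by the claim these are all the optimal schedules. Adding the four offsets yields the formulas for $P_\ell$ and $W_\ell$. \qed
\end{proof}

It is important that $H$ does not depend on $m$, since we will use exponentially many machines.

\subsection{From programs to schedules}

\begin{lemma}\label{lem:program}
Consider an $(r,N)$-program with $M$ instructions, and positive integers $A,B$ with $AB\ge3(r+M)$. One can construct a $P||\sum w_jC_j$ instance with
$$
n=O(rNAB),\qquad A\le p_{\max}=O(rA),\qquad B\le w_{\max}=O(rB),
$$
whose optimal value determines whether the program is feasible. The reduction takes time polynomial in $rNAB$ and the size of the program.
\end{lemma}

\begin{proof}
We may assume that each test is satisfiable on its own, since otherwise the answer is already known. Take $T>r+M$ from Theorem~\ref{thm:structure}. Let $m=2rN$ and $R=2r$. Identify $\{1,\ldots,R\}$ with the pairs $(x,0)$ and $(x,1)$, where $x$ ranges over the registers.

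For each index $0\le i\le T$ we define a map $\psi_i$ from labels to labels, a set $\Gamma_i$ of labels, and an integer $\beta_i$. Unless stated otherwise below, $\psi_i$ is the identity, $\Gamma_i=\emptyset$, and $\beta_i=0$.
\begin{itemize}
\item If $1\le i\le r$ and $x$ is the $i$th register, then $\Gamma_i=\{(x,0),(x,1)\}$ and $\beta_i=N$.
\item If instruction $i-r$ is \textsf{guess} $x$, then $\psi_i$ maps $(x,1)$ to $(x,0)$ and fixes all other labels.
\item If instruction $i-r$ is \textsf{test} $\sum_xc_xx=\beta$, then
$$
\Gamma_i=\{(x,1):c_x=1\}\cup\{(x,0):c_x=-1\},\qquad \beta_i=\beta+N\cdot|\{x:c_x=-1\}|.
$$
\end{itemize}
Block $I_i$, for $1\le i\le T$, is given by Lemma~\ref{lem:block} with
$$
\mathrm{in}(\lambda)=-16\psi_{i-1}(\lambda)\quad\text{and}\quad\mathrm{out}(\lambda)=16\psi_i(\lambda)+[\lambda\in\Gamma_i].
$$
It has $N$ copies of each label. Half of its tags are $0$, and the other half are $1+8(-1)^i$. The probes $3,2,1,0$ have multiplicities
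\begin{equation}\label{eq:probes}
\beta_i,\qquad rN-\beta_i,\qquad|\Gamma_i|N-\beta_i,\qquad rN-|\Gamma_i|N+\beta_i ,
\end{equation}
respectively. These add up to $m$ and are non-negative; for a test this follows from $0\le\beta_i\le|\Gamma_i|N\le rN$. Our instance is the concatenation of the blocks. It has $4mT$ jobs and satisfies the stated bounds.

Let $g^*$ be the sum of the minimum values of $g$ in the blocks, which we can compute by Lemma~\ref{lem:block}. We show that the concatenation has a schedule $\sigma$ with $g(\sigma)=g^*$ if and only if the program is feasible. By Theorem~\ref{thm:structure} and Lemma~\ref{lem:block}, no schedule does better, and such a schedule exists exactly when there are distributions for the blocks that make $P_{i,\ell}+W_{i+1,\ell}$ independent of $\ell$ for each $1\le i<T$.

Call a machine \emph{red} in a block if its tag there is non-zero, and \emph{blue} otherwise. Fix $i$ and a machine $\ell$. Let $\lambda,\lambda'$ be its labels in blocks $i$ and $i+1$, let $\tau,\tau'\in\{0,1\}$ indicate whether it is red in these blocks, and let $z$ be its probe in block $i$. Then
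$$
P_{i,\ell}+W_{i+1,\ell}-14H=16\big(\psi_i(\lambda)-\psi_i(\lambda')\big)+8(-1)^i(\tau-\tau')+\big(\tau+\tau'+[\lambda\in\Gamma_i]-z\big).
$$
Each of the three terms on the right sums to zero over the machines. For the last term, this holds because the probes add up to $2rN+|\Gamma_i|N$. So the left side is independent of $\ell$ exactly when it is always zero. The last term is at most $3$ in absolute value, the middle term lies in $\{0,\pm8\}$, and the first is a multiple of $16$. Their sum therefore vanishes only if all three do, that is, if $\psi_i(\lambda)=\psi_i(\lambda')$, $\tau=\tau'$, and $z=2\tau+[\lambda\in\Gamma_i]$.

By~\eqref{eq:probes}, the probes can be distributed according to the last equation exactly when $\beta_i$ red machines have a label in $\Gamma_i$. Hence $g^*$ is attained if and only if the labels and tags can be distributed so that, for all $1\le i<T$:
\begin{enumerate}
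\item[(a)] each machine has the same color in blocks $i$ and $i+1$;
\item[(b)] the labels of each machine in blocks $i$ and $i+1$ have the same image under $\psi_i$;
\item[(c)] exactly $\beta_i$ red machines have a label in $\Gamma_i$ in block $i$.
\end{enumerate}

Suppose that (a)--(c) hold. By (a) and (b), each machine keeps its color and the register named in its label throughout. By (c) for $i\le r$, each register has exactly $N$ red machines. Define the value of register $x$ in block $i$ as the number of red machines labeled $(x,1)$. The number of red machines labeled $(x,0)$ is then $N$ minus this value. By (b), the value can change between blocks $i$ and $i+1$ only if instruction $i-r$ guesses $x$. If instruction $i-r$ is a test, then (c) says that the values in block $i$ pass it. So the program is feasible.

Conversely, take a successful run. Reserve $N$ red and $N$ blue machines for each register. Associate block $i$ with the register values just before instruction $i-r$, using the initial values for $i\le r$ and the final values for $i>r+M$. If $x$ has value $a$ there, give label $(x,1)$ to its first $a$ red machines and its first $N-a$ blue machines, and give $(x,0)$ to its other machines. Every label is used $N$ times, and (a)--(c) hold. \qed
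\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

By the sparsification lemma~\cite{IPZ}, ETH implies that for some $\xi>0$, satisfiability of 3-CNF formulas with $L$ literal occurrences cannot be decided in $O(2^{\xi L})$ time. Increasing $c$ only strengthens the theorem, so assume that $c$ is at least the degree of the polynomial in Lemma~\ref{lem:program}. Let $s=\lceil3c/\xi\rceil$. Hidden constants below may depend on $s$.

Given a formula, Lemma~\ref{lem:sat} produces a program with $r=O(1)$, $N=O(2^{L/s})$, and $M=\Theta(L\log L)$ instructions. Put $M'=3(r+M)$, and apply Lemma~\ref{lem:program} with $A=\lceil(M')^\alpha\rceil$ and $B=\lceil(M')^{1-\alpha}\rceil$. The resulting instance has
$$
K=\Theta(L\log L),\quad p_{\max}=\Theta(K^\alpha),\quad w_{\max}=\Theta(K^{1-\alpha}),\quad n=O(2^{L/s}L\log L).
$$
This determines $C$. Both $n^c$ and the time of the reduction are at most $2^{\xi L/3}L^{O(1)}$. As $K/\log K=O(L)$, there is an $\eta>0$ with $\eta K/\log K\le\xi L/3$. An algorithm as in the theorem would then decide the formula in $2^{2\xi L/3}L^{O(1)}$ time, a contradiction. \qed

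\section{Dynamic Programming Algorithm}

We now prove Theorem~\ref{thm:algorithm}. We may assume that $m\le n$ and, by duality, that all processing times are at most $q$. The algorithm repeatedly halves the set of machines, using the fact that each job type can be divided almost proportionally between the halves.

\subsection{Halving an optimal schedule}

The first lemma is due to Bringmann \emph{et al.}~\cite{BHKS}, who state it for fixed $m$ with the bound $4q^2$. We include a version of their swapping argument to show that $m$ plays no role.

\begin{lemma}\label{lem:load}
Number the jobs by non-increasing efficiency, breaking ties arbitrarily. There is an optimal schedule in which, for every $j$, the loads that jobs $1,\ldots,j$ place on any two machines differ by less than $2q^2$.
\end{lemma}

\begin{proof}
We use the standard fact that two lists of $q$ numbers from $\{1,\ldots,q\}$ have non-empty sublists of equal sum. To see it, match each of the $q+1$ prefix sums of the list with the smaller total to the least prefix sum of the other list that is at least as large. The differences lie in $\{0,\ldots,q-1\}$, so two coincide, and subtracting gives the sublists.

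Among the optimal schedules, choose one minimizing the sum of squared loads over all machines and all prefixes $1,\ldots,j$. Fix two machines, and let $\delta_j$ be the load of the first minus that of the second on prefix $j$. Suppose that $\delta_{j^*}\ge2q^2$. Let $\{j_1,\ldots,j_2\}$ be the maximal interval containing $j^*$ on which $\delta_j>q^2$. The first machine has at least $q$ jobs among $j_1,\ldots,j^*$. If $j_2=n$, move one of them to the second machine. Otherwise the second machine has at least $q$ jobs among $j^*+1,\ldots,j_2+1$. In this case, exchange non-empty subsets of these two sets that have the same total processing time, at most $q^2$.

In both cases $\delta_j$ is unchanged outside the interval. Inside it, $\delta_j$ decreases by an amount in $[0,2q^2]$, which is positive at $j^*$. So no $|\delta_j|$ increases, and $|\delta_{j^*}|$ decreases. By~\eqref{eq:phi} the new schedule is still optimal, contradicting our choice. \qed
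\end{proof}

Number the types $1,\ldots,d$ by non-increasing efficiency. For $\nu\in\mathbb Z_{\ge0}^d$, let $\mathrm{OPT}(m,\nu)$ be the optimal value for $m$ machines and $\nu_t$ jobs of each type $t$.

\begin{lemma}\label{lem:half}
Let $m\ge2$, $m_1=\lfloor m/2\rfloor$, and $m_2=\lceil m/2\rceil$. Every $\nu$ can be written as $\nu^1+\nu^2$ with $\nu^1,\nu^2\in\mathbb Z_{\ge0}^d$ such that
$$
\mathrm{OPT}(m,\nu)=\mathrm{OPT}(m_1,\nu^1)+\mathrm{OPT}(m_2,\nu^2)
\quad\text{and}\quad
\big\|\nu^i-\tfrac{m_i}{m}\nu\big\|_\infty\le8q^6\ \ (i=1,2).
$$
\end{lemma}

\begin{proof}
List the jobs type by type and take the schedule of Lemma~\ref{lem:load}. Represent each machine by a path that starts at $(0,0)$, visits for $t=1,\ldots,d$ the node $(t,y)$ where $y$ is its load from types $1,\ldots,t$, and ends at a common sink. The paths add up to an integer flow $\varphi$ of value $m$. We keep only the arcs that it uses. By~\eqref{eq:phi}, the value of $\Phi$ on a machine is a sum of terms that each depend on one node of its path.

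Each layer has at most $2q^2$ nodes, so at most $4q^4$ arcs enter layer $t$. Such an arc $a$ represents a number $x_a$ of jobs of type $t$. Any two of these numbers differ by at most $4q^2$, and $\sum_a\varphi_a(x_a-\nu_t/m)=0$. Hence $|x_a-\nu_t/m|\le4q^2$.

By flow integrality, there is an integer flow $\varphi'$ obtained by rounding $\varphi/2$ up or down on every arc, whose value $m'$ is $m_1$ or $m_2$. Decompose $\varphi'$ and $\varphi-\varphi'$ into paths. Together these give a schedule of the same jobs at the same cost, so each of its two parts is optimal for its own jobs. The number of jobs of type $t$ in the first part differs from $m'\nu_t/m$ by
$$
\Big|\sum_a\big(\varphi'_a-\varphi_a/2\big)\big(x_a-\nu_t/m\big)\Big|\le4q^4\cdot\tfrac12\cdot4q^2=8q^6 .
$$
The second part has the opposite deviation. \qed
\end{proof}

\subsection{Dynamic program and time complexity}

Let $\nu$ be the multiplicity vector of the input, computed in $O(n+K)$ time. A \emph{state} is a pair $(m',\nu')$, where $m'\ge1$ has the form $\lfloor m/2^i\rfloor$ or $\lceil m/2^i\rceil$, and $\nu'\in\mathbb Z_{\ge0}^d$ satisfies $\|\nu'-\frac{m'}{m}\nu\|_\infty\le24q^6$. We compute $\mathrm{OPT}$ for all states in order of increasing $m'$. For $m'=1$ we use~\eqref{eq:phi} and Lemma~\ref{lem:fg}. For $m'\ge2$ we take the minimum of
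$$
\mathrm{OPT}(\lfloor m'/2\rfloor,\nu^1)+\mathrm{OPT}(\lceil m'/2\rceil,\nu^2)
$$
over all pairs of states with $\nu^1+\nu^2=\nu'$. Every such sum is the cost of a schedule. Moreover, the pair provided by Lemma~\ref{lem:half} consists of states, since $\lceil m'/2\rceil\le2m'/3$ and $8q^6+\frac23\cdot24q^6=24q^6$. The recurrence is therefore correct.

There are $O(\log(2m))$ values of $m'$, with at most $(48q^6+1)^d$ states each. So the table takes $X\log(2m)$ time for some $X=(2q)^{O(d)}$, and $X\log(2m)\le X^2+O(n)$. Store a best pair with each state, and a list of the types present with each single machine state. An optimal schedule can then be read off in $O(n)$ time. This proves Theorem~\ref{thm:algorithm}.

\section{The Two Machine Case}

For two machines, a running time of the form $O(n+U^{O(1)})$ follows routinely from Lemma~\ref{lem:load}. Process the types in order, and for each of the $O(q^2)$ possible load differences keep the least partial sum of~\eqref{eq:phi}. Adding all jobs of one type amounts to sliding window minima along arithmetic progressions, which take $O(q^2)$ time. The total is $O(n+Kq^2)=O(n+U^4)$.

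To show that the exponent of $U$ cannot be less than $2$, we use the Direct-OR theorem of Abboud, Bringmann, Hermelin, and Shabtay.

\begin{lemma}[\cite{ABHS}]\label{lem:or}
Assume SETH, and let $\gamma,\varepsilon'>0$. Given $M$ instances of \textsc{Subset Sum}, each with $O(\log M)$ numbers and target $O(M^\gamma)$, one cannot decide in $O(M^{1+\gamma-\varepsilon'})$ time whether at least one of them has a solution.
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:two}]
Assume $\varepsilon<1$, and take $M$ instances as in Lemma~\ref{lem:or} with $\gamma=\varepsilon/4$. In each, discard the numbers exceeding the target and apply the textbook reduction to \textsc{Partition}. Let $s=\widetilde O(M^\gamma)$ be the sum of the resulting numbers. Form a multiset $X$ by multiplying them by $4$ and adding two copies of $2s+1$. Every signed sum of $X$ is even, and the value $2$ is attained. The value $0$ is attained exactly for yes-instances, since modulo $4$ it requires the two added numbers to have opposite signs.

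The block for this instance has two jobs of type $(1,2)$, a job of type $(3x,3x)$ for each $x\in X$, and two jobs of type $(2,1)$. A schedule gives each job a sign according to its machine. Let $y$ be the resulting signed sum of $X$, and let $y_1,y_3\in\{-2,0,2\}$ be the sums of the signs in the first and last pair. By Lemma~\ref{lem:fg} and~\eqref{eq:phi},
$$
2g=y_1^2+\tfrac12(y_1+3y)^2+\tfrac12(y_1+3y+2y_3)^2 .
$$
For a yes-instance the minimum of $g$ is $0$, attained at $y_1=y=y_3=0$. For a no-instance we may assume $y\ge2$ by symmetry. The middle term is then at least $18$ unless $y=2$ and $y_1=-2$. So the minimum of $g$ is $6$, attained at $(y_1,y,y_3)=(-2,2,-2)$. In both of these optimal schedules, the machines have equal total processing time and equal total weight.

Concatenate the blocks with $A=B=\lceil\sqrt{3M}\rceil$, adding empty blocks as needed. By Theorem~\ref{thm:structure}, the minimum of $g$ is $6$ times the number of no-instances. The construction takes $\widetilde O(M)$ time, and gives $n=\widetilde O(M)$ and $U=\widetilde O(M^{1/2+\gamma})$. Since $(1/2+\gamma)(2-\varepsilon)\le1$, an $\widetilde O(n+U^{2-\varepsilon})$ time algorithm would count the yes-instances in $\widetilde O(M)$ time. This contradicts Lemma~\ref{lem:or} with $\varepsilon'=\gamma/2$. \qed
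\end{proof}

\section{Discussion}

Under ETH, we have determined the parameter dependence of $P||\sum w_jC_j$ on $p_{\max}$ and $w_{\max}$ up to logarithmic factors in the exponent: it is exponential in their product. The small gaps between efficiencies do not make the problem easier, because the range between any two Farey neighbors can hold an exact copy of an arbitrary small instance.

Two gaps remain. For arbitrary $m$, our bounds on the exponent are $\Omega(K/\log K)$ and $O(K\log(2q))$. The logarithm in the lower bound comes only from the sorting passes of Lemma~\ref{lem:sat}. Is there a $2^{O(K)}\cdot n^{O(1)}$ time algorithm? For two machines, we have not matched the lower bound of Theorem~\ref{thm:two}, and it would be interesting to know whether $\widetilde O(n+p_{\max}w_{\max})$ time is possible.

\begin{thebibliography}{99}

\bibitem{ABHS}
A.~Abboud, K.~Bringmann, D.~Hermelin, and D.~Shabtay.
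SETH-based lower bounds for Subset Sum and Bicriteria Path.
\emph{ACM Transactions on Algorithms}, 18(1), 2022.

\bibitem{BDW}
K.~Bringmann, A.~D\"urr, and K.~W\k{e}grzycki.
Tight (S)ETH-based lower bounds for pseudopolynomial algorithms for bin packing and multi-machine scheduling.
arXiv:2603.12999, 2026.

\bibitem{BHKS}
K.~Bringmann, D.~Hermelin, T.~Koana, and D.~Shabtay.
Generic swapping for Lawler-Moore speedups (also titled: Lawler-Moore speedups via additive combinatorics).
arXiv:2604.13642, 2026.

\bibitem{CJZ}
L.~Chen, K.~Jansen, and G.~Zhang.
On the optimality of exact and approximation algorithms for scheduling problems.
\emph{Journal of Computer and System Sciences}, 96, 2018.

\bibitem{FGM}
D.~Fischer, J.~Golak, and M.~Mnich.
Exponentially faster fixed-parameter algorithms for high-multiplicity scheduling.
arXiv:2203.03600, 2022.

\bibitem{GW}
M.~X. Goemans and D.~P. Williamson.
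Two-dimensional Gantt charts and a scheduling algorithm of Lawler.
\emph{SIAM Journal on Discrete Mathematics}, 13(3), 2000.

\bibitem{GS}
Y.~Gurevich and S.~Shelah.
Nearly linear time.
In \emph{Logic at Botik}, 1989.

\bibitem{HKS}
D.~Hermelin, T.~Koana, and D.~Shabtay.
Faster minimization of total weighted completion time on parallel machines.
arXiv:2502.13631, 2025.

\bibitem{IPZ}
R.~Impagliazzo, R.~Paturi, and F.~Zane.
Which problems have strongly exponential complexity?
\emph{Journal of Computer and System Sciences}, 63(4), 2001.

\bibitem{Itai}
A.~Itai.
Two-commodity flow.
\emph{Journal of the ACM}, 25(4), 1978.

\bibitem{JK}
K.~Jansen and K.~Kahler.
On the complexity of scheduling problems with a fixed number of parallel identical machines.
arXiv:2202.07932, 2022.

\bibitem{JR}
K.~Jansen and L.~Rohwedder.
On integer programming, discrepancy, and convolution.
\emph{Mathematics of Operations Research}, 48(3), 2023.

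\bibitem{KPR}
K.-M. Klein, A.~Polak, and L.~Rohwedder.
On minimizing tardy processing time, max-min skewed convolution, and triangular structured ILPs.
In \emph{Proc.\ SODA}, 2023.

\bibitem{KK}
D.~Knop and M.~Kouteck\'y.
Scheduling meets $n$-fold integer programming.
\emph{Journal of Scheduling}, 21(5), 2018. arXiv:1603.02611.

\bibitem{MIMO}
D.~Knop, M.~Kouteck\'y, A.~Levin, M.~Mnich, and S.~Onn.
Multitype integer monoid optimization and applications.
arXiv:1909.07326, 2019.

\bibitem{KPW}
D.~Knop, M.~Pilipczuk, and M.~Wrochna.
Tight complexity lower bounds for integer linear programming with few constraints.
\emph{ACM Transactions on Computation Theory}, 12(3), 2020.

\bibitem{KZ}
M.~Kouteck\'y and J.~Zink.
Complexity of scheduling few types of jobs on related and unrelated machines.
arXiv:2009.11840, 2020.

\bibitem{LM}
E.~L. Lawler and J.~M. Moore.
A functional equation and its application to resource allocation and sequencing problems.
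\emph{Management Science}, 16(1), 1969.

\bibitem{Smith}
W.~E. Smith.
Various optimizers for single-stage production.
\emph{Naval Research Logistics Quarterly}, 3, 1956.

\end{thebibliography}
\end{document}
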